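# Pseudo-observations from the Turnbull estimator: fast approximation, cube-root asymptotics and valid Wald inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish the limit theory of regression on pseudo-observations of the survival function, when the data are interval-censored and the pseudo-observations come from the nonparametric maximum likelihood estimator. This estimator has no influence function, so the usual justification of the method does not apply. Each subject may have a random number of visits, separated by a minimal gap. We first show that the jackknife can be replaced by an explicit formula requiring a single fit. We then prove that the regression estimator is consistent, that it converges at the rate $n^{1/3}$ to a non-standard law, and that the rescaled sandwich estimator converges to a random matrix. Nevertheless, in the Cox model and other transformation models, the ordinary Wald confidence regions for the covariate effects have at least their nominal asymptotic coverage. The Wald test of no effect has asymptotically exact level. No smoothing and no modified critical value are needed.

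## 1 Introduction

In many medical studies the event of interest is only detected at visits, so that its time is known to lie between two of them. One often wishes to relate the probability of being event-free at given times to covariates. Pseudo-observations [1] offer a simple way to do so. A marginal survival estimator is jackknifed, the resulting values serve as responses in a generalised estimating equation, and standard errors are read from the sandwich formula.

For right-censored data this procedure is well understood. Its justification in [2], [3] and [4] rests on a Von Mises expansion of the Kaplan–Meier estimator. The regression estimator is asymptotically normal, and the sandwich formula is conservative.

For interval-censored data the natural marginal estimator is that of Turnbull [5]. Pseudo-regression based on it was proposed in [6] and [7], but we are not aware of a limit theorem for the method. The difficulty is that the Turnbull estimator converges at the rate $n^{1/3}$ to a non-Gaussian law [8], [9]. Bouaziz [10, Section 4.1] points out that this rules out the expansion on which the validity of pseudo-observations is based. He turns instead to parametric models, for which he derives fast formulas and proves conditional unbiasedness up to two remainder terms that do not decrease with $n$. Parametric or spline estimators are also used in [11] and [12], and kernel estimators in [13].

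In this paper we show that the original nonparametric procedure is valid, although the expansion does fail. We obtain three results. The fast formula of [10], applied to the support selected by the Turnbull estimator, is equivalent to the exact jackknife. The regression estimator and its sandwich variance have an explicit joint limit at the rate $n^{1/3}$. Finally, Wald inference with the usual chi-squared quantiles is asymptotically valid for hazard ratios and odds ratios.

Two earlier ideas are used. Groeneboom [9] obtained the local limit of the Turnbull estimator for two separated visits by controlling the non-local terms of the likelihood equations through an integral equation. Section 7.4 follows this strategy. Deng, Han and Zhang [14] showed that the length of the constant piece of a monotone estimator is a suitable random normalisation, with non-standard critical values. It turns out that the sandwich formula performs this normalisation automatically.

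The next section describes the setting. The fast formula is given in Section 3 and the asymptotic theory in Section 4. Section 5 illustrates the results on current status data. All proofs are in the Appendix.

## 2 Backgrounds on pseudo-regression for interval-censored data

Let $T^*\in(0,\infty)$ be an event time and $Z$ a covariate vector. Write $F=1-S$ and $F(\cdot\mid z)=1-S(\cdot\mid z)$ for the marginal and conditional distribution functions of $T^*$. A subject is seen at times $V_1<\dots<V_K$, where $K\ge1$ is random [15]. Set $V_0=0$ and $V_{K+1}=\infty$. We observe $n$ independent copies of $(X,Z)$, where $X=(L,R)$ is the pair $(V_{k-1},V_k)$ such that $L<T^*\le R$.

Fix $0<a<b<\infty$, and let $\nu$ be Lebesgue measure on $[a,b]$ plus unit masses at $0$ and $\infty$. We assume:

- **(i)** The visits lie in $[a,b]$, are at least $\delta>0$ apart, and are independent of $(T^*,Z)$.
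- **(ii)** The mean measure of the pairs $(V_{k-1},V_k)$, $1\le k\le K+1$, has a density $q$ with respect to $\nu\otimes\nu$. Extended by symmetry, $q$ is Lipschitz on $[a,b]^2$, and $q(\cdot,0)$, $q(\cdot,\infty)$ are Lipschitz on $[a,b]$. Moreover $\int q(x,y)\nu(dy)>0$ for $x\in[a,b]$.
- **(iii)** $F(a)>0$ and $F(b)<1$. On $[a,b]$, $F(\cdot\mid z)$ has a density $f(\cdot\mid z)$ which is Lipschitz and bounded away from zero, uniformly in $z$.

We write $f=F'$. Assumptions (i) and (ii) cover current status data with a positive Lipschitz visit density. They also cover the points in $[a,b]$ of a stationary renewal process whose gaps have a Lipschitz density supported in $[\delta,b-a]$.

The Turnbull estimator $\hat F=1-\hat S$ maximises $\sum_i\log\{G(R_i)-G(L_i)\}$ over distribution functions $G$ on $(0,\infty]$. We take the version which jumps only at the $R_i$. With $\hat S^{(-l)}$ the estimator computed without subject $l$, the jackknife pseudo-observations are
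$$\hat S_{(l)}(t)=n\hat S(t)-(n-1)\hat S^{(-l)}(t).\tag{1}$$

Fix $a<t_1<\dots<t_M<b$, and suppose that $S(t_m\mid z)=\mu_m(z;\gamma_0)$ for $m=1,\dots,M$. Let $\hat\theta_{(l)}$ be the vector of pseudo-observations of subject $l$ at those times. The estimator $\hat\gamma$ solves
$$U(\gamma)=\frac1n\sum_{l=1}^nA(Z_l;\gamma)\{\hat\theta_{(l)}-\mu(Z_l;\gamma)\}=0,\qquad A=\dot\mu^\top\mathcal V^{-1}.\tag{2}$$
Here the dot denotes differentiation in $\gamma$, and $\mathcal V(z;\gamma)$ is a working covariance matrix. We further assume:

- **(iv)** Near $\gamma_0$, the functions $\mu$ and $A$ and their first two derivatives in $\gamma$ are bounded, uniformly in $z$. The matrix $\Gamma=\mathbb E\{A(Z;\gamma_0)\dot\mu(Z;\gamma_0)\}$ is invertible.

With $\hat\Gamma$ the empirical version of $\Gamma$ at $\hat\gamma$, and $v^{\otimes2}=vv^\top$, the sandwich estimator is
$$\hat\Sigma=\hat\Gamma^{-1}\Big(\frac1{n^2}\sum_{l=1}^n\big[A(Z_l;\hat\gamma)\{\hat\theta_{(l)}-\mu(Z_l;\hat\gamma)\}\big]^{\otimes2}\Big)\hat\Gamma^{-1}.\tag{3}$$

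## 3 Approximate pseudo-observations for the Turnbull estimator

Call *blocks* the maximal subintervals of $[a,b]$ on which $\hat F$ is constant, and let $B_t$ be the block containing $t$. A block is *free* if $0<\hat F<1$ on it. We treat the values of $\hat F$ on the free blocks as the parameters of a model. With $\hat p_l=\hat F(R_l)-\hat F(L_l)$, the score of subject $l$ and the observed information are
$$s_l(B)=\frac{\mathbf 1(R_l\in B)-\mathbf 1(L_l\in B)}{\hat p_l},\qquad\mathcal I=\sum_{l=1}^ns_ls_l^\top.$$
The matrix $\mathcal I$ is always invertible (Lemma 1). The parametric formula of [10, Proposition 2] then suggests
$$\tilde S_{(l)}(t)=\hat S(t)-n\,(\mathcal I^{-1}s_l)_{B_t},\tag{4}$$
with no correction if $B_t$ is not free. This is an infinitesimal jackknife, as used for right-censored data in [16].

**Theorem 1.** *Under (i)–(iii), for every $t\in(a,b)$,*
$$\frac1n\sum_{l=1}^n\big|\hat S_{(l)}(t)-\tilde S_{(l)}(t)\big|=o_{\mathbb P}(n^{-1/3}).$$

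The $n$ refits can therefore be replaced by one linear system, whose dimension is at most $n^{1/3}$ up to logarithmic factors. A Taylor expansion does not give this result, because deleting a subject can change the blocks. The proof shows that such changes are rare enough.

## 4 Theoretical validation of nonparametric pseudo-regression

### 4.1 Limit distribution

Define
$$k(x,y)=\frac{q(x,y)}{|F(x)-F(y)|},\qquad\xi(x)=\int k(x,y)\,\nu(dy).$$
Let $\mathbb W_1,\dots,\mathbb W_M$ be independent two-sided Brownian motions and set
$$Y_m(s)=\xi(t_m)^{-1/2}\,\mathbb W_m(s)+f(t_m)s^2/2.$$
Let $u_m<0<v_m$ be the points closest to $0$ at which $Y_m$ touches its greatest convex minorant, and put
$$\sigma_m=\{\xi(t_m)(v_m-u_m)\}^{-1/2},\qquad N_m=\frac{\mathbb W_m(v_m)-\mathbb W_m(u_m)}{\sqrt{v_m-u_m}}.$$

Let $A_m=A_m(Z)$ be the $m$th column of $A(Z;\gamma_0)$. Denote by $\mathbb E_m$ the expectation when a pair $(V',Z)$ has the law
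$$\frac{k(t_m,y)}{\xi(t_m)}\;\frac{F(t_m\mid z)-F(y\mid z)}{F(t_m)-F(y)}\;\nu(dy)\,\mathbb P_Z(dz).$$
Set $\kappa_m=\mathbb E_mA_m$ and $\Omega_m=\mathbb E_m\{\mathrm{Var}_m(A_m\mid V')\}$. Let $G_m\sim\mathcal N(0,\Omega_m)$ be independent of each other and of the Brownian motions.

**Theorem 2.** *Assume (i)–(iv), and use either (1) or (4) as pseudo-observations. With probability tending to one, (2) has a unique solution $\hat\gamma$ in a fixed neighbourhood of $\gamma_0$. Jointly in distribution,*
$$n^{1/3}(\hat\gamma-\gamma_0)\longrightarrow-\Gamma^{-1}\sum_{m=1}^M\Big[\frac{u_m+v_m}2\,\mathbb E\{A_mf(t_m\mid Z)\}+\sigma_m(\kappa_mN_m+G_m)\Big],\tag{5}$$
$$n^{2/3}\hat\Sigma\longrightarrow\Gamma^{-1}\Big(\sum_{m=1}^M\sigma_m^2\,\mathbb E_m(A_m^{\otimes2})\Big)\Gamma^{-1}.\tag{6}$$

The first term in (5) arises because the block is not centred at $t_m$. The term in $N_m$ is the noise of the Turnbull estimator averaged over the block. The Gaussian term comes from the covariates.

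### 4.2 Wald inference in transformation models

Suppose now that, for a smooth link $g$ with non-vanishing derivative,
$$g\{S(t\mid z)\}=\alpha(t)+z^\top\beta_0,\qquad t\in[a,b].\tag{7}$$
This includes the Cox and proportional odds models. We fit $\mu_m(z;\gamma)=g^{-1}(\alpha_m+z^\top\beta)$, with $\gamma=(\alpha_1,\dots,\alpha_M,\beta)$. Let $\hat\Sigma_\beta$ be the submatrix of $\hat\Sigma$ corresponding to $\beta$. For a matrix $\mathsf C$ of full row rank $r_0$, the Wald statistic is
$$\mathcal W_n=(\hat\beta-\beta_0)^\top\mathsf C^\top(\mathsf C\hat\Sigma_\beta\mathsf C^\top)^{-1}\mathsf C(\hat\beta-\beta_0).$$

**Theorem 3.** *Assume (i)–(iv) and (7), and use either (1) or (4). Then:*

1. *For every $c>0$, $\liminf_n\mathbb P(\mathcal W_n\le c)\ge\mathbb P(\chi^2_{r_0}\le c)$.*
2. *If $\beta_0=0$, then $\mathcal W_n$ converges in distribution to $\chi^2_{r_0}$.*
3. *The limit law of $n^{1/3}(\hat\beta-\beta_0)$ has a density, so the rate $n^{1/3}$ is exact.*

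Three facts combine to give this result. The intercepts absorb the first term of (5). The sandwich estimator reproduces the random scales $\sigma_m$. Finally, selecting the block from the data makes $N_m$ more concentrated than a standard normal variable.

Theorem 3 is the counterpart for interval-censored data of the conservativeness found in [3]. It also shows the price of the method. On a fixed grid its asymptotic efficiency is zero relative to the semiparametric maximum likelihood estimator, which converges at the rate $\sqrt n$ [17].

## 5 An illustrative example: current status data

Let $K=1$, write $V_l$ for the visit of subject $l$, and set $\Delta_l=\mathbf 1(T_l^*\le V_l)$. The matrix $\mathcal I$ is diagonal and (4) becomes
$$\tilde S_{(l)}(t)=\hat S(t)-\frac n{\#B_t}\{\Delta_l-\hat F(t)\}\,\mathbf 1(V_l\in B_t),$$
where $\#B_t$ is the number of visits in $B_t$.

All but $O_{\mathbb P}(n^{2/3})$ of these values equal $\hat S(t)$. The pseudo-observation of a given subject thus converges in probability to the constant $S(t)$, which says nothing about the covariates. All the information is carried by a vanishing fraction of subjects, whose pseudo-observations are of order $n^{1/3}$. By Theorem 1 the jackknife behaves in the same way.

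These extreme values must be kept. Suppose they are truncated to $[0,1]$, as is done with parametric pseudo-observations in the logistic analysis of [10]. The estimating function then has the same limit as for the constant response $S(t)$, and the covariate effect disappears.

## 6 Conclusion

Pseudo-regression does not require an asymptotically linear marginal estimator. With the Turnbull estimator it is consistent, can be computed from a single fit, and gives valid Wald inference for the covariate effects in transformation models.

The coverage guarantee does not extend to the intercepts or to time-varying effects, for which the first term of (5) remains. Our results are asymptotic, and we have not assessed their accuracy in small samples. Visits that can be arbitrarily close, visits that depend on the covariates, and grids that grow with $n$ are not treated here.

## 7 Appendix

### 7.1 Notation and finite-sample inequalities

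An *endpoint* is one of the $L_i,R_i$ lying in $[a,b]$. Almost surely the endpoints are distinct and differ from $a$ and $b$. In sums, $x$ runs over endpoints, $x'$ is the other end of the same interval, and $x\in l$ means that $x$ belongs to subject $l$. Quantities attached to a subject may be indexed by its endpoints. For $J\subset[a,b]$, $|J|$ is its length and $\#J$ its number of endpoints. Functions of one time variable, other than distribution functions, are set to zero at $0$ and $\infty$.

Let $p_j$, $\hat p_j$, $p_j^l$ be the probabilities of $(L_j,R_j]$ under $F$, $\hat F$, $\hat F^{(-l)}$. Set
$$e=\hat F-F,\qquad D_l=\hat F-\hat F^{(-l)},\qquad w_x=\frac1{F(x)-F(x')}.$$
Define $\hat w_x$ and $w_x^l$ likewise from $\hat F$ and $\hat F^{(-l)}$, with $w_x^l=0$ for $x\in l$. Then
$$w_x-\hat w_x=\frac{e(x)-e(x')}{p_x\hat p_x},\qquad w_x^l-\hat w_x=\frac{D_l(x)-D_l(x')}{p_x^l\hat p_x}\quad(x\notin l).\tag{8}$$
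Let $W(y)$, $\hat W(y)$, $W^l(y)$ be the sums of $w_x$, $\hat w_x$, $w_x^l$ over $x<y$.

A mass at $\infty$ is counted as a jump at $b$. Moving mass from a jump $z$ to a point $y$ changes the log-likelihood at the rate $\hat W(z)-\hat W(y)$. Hence
$$\text{every jump of }\hat F\text{ minimises }\hat W,\quad\text{and every jump of }\hat F^{(-l)}\text{ minimises }W^l.\tag{9}$$
In particular, the sum of $\hat w_x$ is zero over a free block, nonnegative over its initial segments and nonpositive over its final segments.

For a function $h$, put $\mathcal Lh(x)=\hat w_x^2\{h(x)-h(x')\}$ and $\mathcal Lh(B)=\sum_{x\in B}\mathcal Lh(x)$. A vector indexed by the free blocks is identified with a step function vanishing elsewhere. For such a function, $(\mathcal Ih)_B=\mathcal Lh(B)$. We write $\tilde D_l=\mathcal I^{-1}s_l$.

**Lemma 1.**

(a) *$\mathcal I$ is invertible, $\mathcal I^{-1}$ has nonnegative entries, and $\sum_{B'}(\mathcal I^{-1})_{BB'}\,\#B'\le1/4$.*

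(b) *For $j\ne l$, $1/3\le p_j^l/\hat p_j\le3$. Moreover $\sum_{x\notin l}|D_l(x)|\le1/(2\hat p_l)$. This part also holds with tied endpoints.*

*Proof.* (a) Let $h_0=\hat F(1-\hat F)$. Then $\mathcal Lh_0(x)=1+\hat w_x\{1-2\hat F(x)\}$, so $(\mathcal Ih_0)_B=\#B>0$. The off-diagonal entries of $\mathcal I$ are nonpositive. Suppose $\mathcal Ih\ge0$ and $h/h_0$ has a negative minimum $-c$ at $B$. Then $h+ch_0$ is nonnegative and vanishes at $B$, so $(\mathcal I(h+ch_0))_B\le0$, a contradiction. Thus $\mathcal Ih\ge0$ implies $h\ge0$. The claims follow, since $h_0\le1/4$.

(b) Optimality of each estimator in the direction of the other gives $\sum_{j\ne l}p_j^l/\hat p_j\le n$ and $\sum_{j\ne l}\hat p_j/p_j^l\le n-1$. Therefore $\sum_{j\ne l}(p_j^l/\hat p_j+\hat p_j/p_j^l-2)\le1$. Each term is nonnegative, which gives the first claim.

For the second, consider
$$\varphi(s,s')=\frac{s(1-s)}{s-s'}=1-s-s'+\frac{s'(1-s')}{s-s'}.$$
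It satisfies $\partial_s\varphi\le-1$, $\partial_{s'}\varphi\ge0$ and $\varphi(s,s')+\varphi(s',s)=1-s-s'$. The set $J=\{D_l>0\}$ meets each block of $\hat F$ in an initial segment, and each block of $\hat F^{(-l)}$ in a final segment. By (9),
$$\sum_{x\in J}\varphi\{\hat F(x),\hat F(x')\}\ \ge\ 0\ \ge\sum_{x\in J,\,x\notin l}\varphi\{\hat F^{(-l)}(x),\hat F^{(-l)}(x')\}.$$
Subtract the right sum from the left one. A subject $j\ne l$ with both ends in $J$ contributes $-D_l(x)-D_l(x')$. A subject $j\neq l$ with only $x$ in $J$ contributes at most $-D_l(x)$, because $D_l(x')\le0$ and $s-s'$ keeps its sign between the two estimators. Subject $l$ contributes at most $1/(4\hat p_l)$. Hence $\sum_{x\notin l}D_l(x)^+\le1/(4\hat p_l)$. The negative part is symmetric. ∎

### 7.2 Rates of convergence

Below, $c$ and $C$ are positive constants and $\Lambda=(\log n)^C$. They may change from line to line. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if $|Y|\le\Lambda Y'$ with probability tending to one, simultaneously for all values of the free indices. Set
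$$\varepsilon=n^{-1/3},\qquad\rho(y)=\varepsilon+\{1+n\min(y-a,b-y)\}^{-1/2},$$
so that $\int_a^b\rho^j\prec\varepsilon^j$ for $j=1,2,3$. Norms $\|\cdot\|_j$ refer to Lebesgue measure on $[a,b]$. We write $\mathrm{TV}(h)$ for $\sup|h|$ plus the total variation of $h$.

The pairs $(x,x')$ have intensity $n\pi$, where $\pi(x,y)=|F(x)-F(y)|q(x,y)$, and $1\le|w_x|\le C$. Each visit has one predecessor and one successor, so $\int\mathrm{sign}(x-y)q(x,y)\nu(dy)=0$. Thus $w_x$ is centred given $x$.

Let $\chi$ be a fixed bounded function. Bernstein's inequality and a union bound on a grid of mesh $1/n$ give, for all intervals $J\subset[a,b]$ and $J'\subset[0,\infty]$,
$$\sum_{x\in J,\,x'\in J'}\chi(x,x')-n\int_J\int_{J'}\chi\pi\,d\nu\,dx\ \prec\ 1+\{n|J|\nu(J')\}^{1/2}.\tag{10}$$
In particular $\#J\prec1+n|J|$. If $n|J|\ge\Lambda$, then $J$ contains at least $cn|J|$ left endpoints and at least $cn|J|$ right endpoints.

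Given a possibly random $h$, cut $[a,b]$ into pieces of length of order $\|h\|_1/\mathrm{TV}(h)$. The suprema and variations of $h$ on these pieces add up to at most $C\,\mathrm{TV}(h)$. Summation by parts on each piece gives
$$\sum_{x\in J}\chi(x,x')h(x')-n\int_J\int_a^b(\chi\pi)(x,y)h(y)\,dy\,dx\ \prec\ \mathrm{TV}(h)+\{n|J|\,\mathrm{TV}(h)\|h\|_1\}^{1/2}.\tag{11}$$
Consequently
$$\sum_{x\in J}|h(x')|\prec\mathrm{TV}(h)+n|J|\,\|h\|_1.\tag{12}$$
For $J=[a,b]$, both bounds also hold when $h$ is evaluated at $x$ instead of $x'$.

Let $\mathcal G$ be the set of subjects with no endpoint within $n^{-3/4}$ of $a$ or $b$. Its complement has $O_\prec(n^{1/4})$ elements.

**Lemma 2.** *We have $1/\hat p_l\prec1$, $e(y)\prec\rho(y)$, $n\|D_l\|_1\prec1$ and $\sum_x|w_x^l-\hat w_x|\prec1$. With probability tending to one, $\hat p_l\ge c$ and $p_l^l\ge c$ for all $l\in\mathcal G$. Moreover $\hat F$ and every $\hat F^{(-l)}$ have a jump within $\Lambda/n$ of $a$, within $\Lambda/n$ of $b$, and within $\Lambda\varepsilon$ of every point of $[a,b]$.*

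*Proof.* Bounded monotone functions have $L_2$ bracketing entropy $O(1/s)$ at scale $s$ [18, Theorem 2.7.5]. Since $p_j\ge c$, so do the square roots of the averages of a candidate density of $X$ and the true one. Under this entropy bound the maximum likelihood estimator has Hellinger error $O_{\mathbb P}(\varepsilon)$ [19, Theorem 7.4]. Hence $\iint\{e(x)-e(y)\}^2q\,d\nu\,d\nu=O_{\mathbb P}(\varepsilon^2)$. Telescoping $e$ along the boundedly many visits gives $\|e\|_2=O_{\mathbb P}(\varepsilon)$.

By monotonicity, $e\to0$ uniformly on compact subsets of $(a,b)$. We may take $\delta<(b-a)/2$. Then $\hat p_l\ge c$ unless $R_l<a+\delta/4$ or $L_l>b-\delta/4$. In the first case the block of $R_l$ is free and lies in $[a,a+\delta/2]$. Its right endpoints all have $x'=0$ and $\hat w_x=1/\hat p_l$. Its left endpoints have $|\hat w_x|\le C$ and are at most $\Lambda$ times as numerous. Since the scores sum to zero, $1/\hat p_l\prec1$. The second case is symmetric. Lemma 1(b) and (8) now give the bounds on $D_l$ and $w^l$.

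Suppose $e(y)>0$, and let $\lambda=\min(\varepsilon,b-y)$. We may assume $n\lambda\ge\Lambda$ and $e(y)>C\lambda$, since otherwise $e(y)\prec\rho(y)$ trivially. Let $u$ be the left end of $B_y$ and $J=[u,u+\lambda)$. Then $e\ge e(y)-C\lambda$ on $J$, and $\sum_J\hat w_x\ge0$ by (9). By (8), (10) and (12),
$$n\lambda\{e(y)-C\lambda\}\prec(n\lambda)^{1/2}+n\lambda\varepsilon.$$
So $e(y)\prec\rho(y)$. The case $e(y)<0$ is symmetric.

By monotonicity, $\hat F^{(-l)}(y)$ lies between its averages over the two adjacent intervals of length $n^{-3/4}/2$. It therefore converges to $F(y)$ uniformly at distance at least $n^{-3/4}$ from $a$ and $b$. This proves the claim on $\mathcal G$.

Each estimator is positive at its right endpoints and less than one at its left endpoints, which gives the jumps near $a$ and $b$. Finally, if one of them is constant on an interval $J$, integrating its distance to $F$ gives $|J|^2\prec\varepsilon|J|+(|J|/n)^{1/2}+1/n$. Thus $|J|\prec\varepsilon$. ∎

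From (8) and Lemma 2,
$$w_x-\hat w_x\prec\rho(x)+\rho(x'),\qquad w_x-\hat w_x=\mathcal Le(x)+O_\prec\{\rho(x)^2+\rho(x')^2\}.\tag{13}$$
For fixed $t\in(a,b)$, let $J_t=[t-\Lambda\varepsilon,t+\Lambda\varepsilon]$, with $\Lambda$ large enough for $B_t$ to lie in its middle half. By (12), the sum of $\rho(x)^2+\rho(x')^2$ is $O_\prec(n^{1/3})$ over all endpoints and $O_\prec(1)$ over $J_t$.

### 7.3 Location of the jumps

Let $r(y)$ be $1$ plus $n$ times the distance from $y$ to the nearest end of a block. Call *members* the estimators $\hat F$ and $\hat F^{(-l)}$, $l\in\mathcal G$. With $d_0=n^{1/4}$, define
$$\mathcal B=\{y:\ r(y)\le9d_0\ \text{ or }\ n|B_y|\le n^{3/8}\}.$$
For $d=d_0,2d_0,4d_0,\dots$, let $\mathcal U_d$ be the set of $y\in[a,b]$ such that some member has a jump within $d/n$ of $y$, while another has none within $2d/n$. By Lemma 2 it is empty for $d>\Lambda n^{2/3}$.

**Lemma 3.** *There are events $\mathcal E_n$ of probability tending to one such that the following bounds hold uniformly, with $\mathbb P^*=\mathbb P(\,\cdot\cap\mathcal E_n\mid X_1)$.*

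(a) *For $d,d'\ge1$ and $|y-y'|\ge\delta/2$,*
$$\mathbb P^*\{r(y)\le d\}\le\Lambda d\rho(y)^2,\qquad\mathbb P^*\{r(y)\le d,\ r(y')\le d'\}\le\Lambda dd'\rho(y)^2\rho(y')^2.$$

(b) *$\mathbb P^*(y\in\mathcal B)\le\Lambda\{n^{1/4}\rho(y)^2+n^{5/8}\rho(y)^3\}$.*

(c) *$\mathbb P(y\in\mathcal U_d,\ \mathcal E_n)\le\Lambda\sqrt d\,\rho(y)^2$.*

*Proof.* Let $\mathcal E_n$ be the event on which the bounds of Section 7.2 hold, and write $\rho=\rho(y)$.

(a) We may assume $d\le\rho^{-2}/16$. The window $\{z:n|z-y|\le\rho^{-2}/4\}$ then lies in $(a,b)$, and $\rho(z)\le C\rho$ on it. By (12) and (13), $\hat W-W$ varies by $O_\prec(1+\rho s)$ over any subinterval of length $s/n$.

Put $y_\pm=y\pm2d/n$, and suppose that a member has a jump $z\in[y_-,y_+]$. By (9) and Lemma 2, $\hat W(z)-\min\hat W\prec1$. By (10), $W(y_\pm)-W(z)\prec\sqrt d$. So the following event occurs:
$$E(y,d):\qquad W(y_\pm\pm s/n)-W(y_\pm)\ge-\Lambda(\sqrt d+\rho s)\quad\text{for both signs and }0\le s\le\rho^{-2}/8.$$
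Subject 1 may be omitted from $W$ by enlarging $\Lambda$.

This event involves only the subjects with an endpoint in the window. A binomial law with success probability at most $1/2$ is bounded by a constant times the Poisson law with the same mean. We may therefore assume that these subjects form a Poisson process. The window is shorter than $\delta$, so $W$ has independent increments on it.

Consider $\Lambda(\sqrt d+\rho s)+W(y_++s/n)-W(y_+)$ as a process in $s$. Its drift is $\Lambda\rho$. Its jumps occur at rate at least $c$ and have absolute value in $[1,C]$. Stop it on leaving $[0,\lambda]$ or at time $\lambda^2$, where $\lambda=c'/(\Lambda\rho)$ and $c'$ is small. We may assume $\lambda\ge\Lambda\sqrt d+C$, since otherwise the bound is trivial.

Applied to $u\mapsto(u+C)(3\lambda-u)$, the generator is at most $3\lambda\Lambda\rho-c\le-c/2$. This function is nonnegative when the process stops, and at least $\lambda^2$ after an exit above $\lambda$. By optional stopping, the probability of not exiting below $0$ is at most $C\Lambda\sqrt d/\lambda$. The two sides are independent, so $\mathbb P\{E(y,d)\}\le\Lambda d\rho^2$.

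For two windows, discard the subjects with an endpoint in each. By (10) this changes the increments by $O_\prec(1+\varepsilon s)$. It changes the drifts by $O(\varepsilon)$. The argument is unaffected, and the four processes are now independent.

(b) Take $d=n^{3/8}$. Again we may assume $d\le\rho^{-2}/16$. By (a), it suffices to treat the event $r(y)>9d_0$, $n|B_y|\le d$. On it, $\hat W$ attains its minimum in both $[y-d/n,y]$ and $[y+d_0/n,y+d/n]$. The minima of $W$ over these two intervals thus differ by $O_\prec(1+\rho d)$.

In the Poisson model this difference is the increment of $W$ over $[y,y+d_0/n]$ plus an independent variable. By the Berry–Esseen inequality, the probability that it is so small is at most $\Lambda(1+\rho d)/\sqrt{d_0}$. The independent event $E(y,d)$ must also occur. Multiplying the two bounds gives (b).

(c) Let $J=[y_-,y_+]$ and $J^0=[y-d/n,y+d/n]$. By Lemma 2 we may assume $J\subset(a,b)$ and $d\le\Lambda n^{2/3}$. Form a *collapsed sample* by moving every endpoint in $J$ to $y$. Let $p_j^\circ$ and $w_x^\circ$ be its fitted probabilities and scores, which are unique by strict concavity. Let $W^\circ$ be the cumulative sum of the $w_x^\circ$ at the original positions.

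Suppose $y\in\mathcal U_d$. A member with no jump in $J$ remains a maximiser when its own sample is collapsed. If this member is $\hat F$, then $w^\circ=\hat w$. If it is $\hat F^{(-l)}$, comparing the two likelihoods gives $p_l^\circ\ge p_l^l\ge c$, and Lemma 1(b) for the collapsed sample gives $\sum_x|w_x^\circ-w_x^l|\prec1$. In both cases $\sup|W^\circ-\hat W|\prec1$. Some member jumps in $J^0$ and some member jumps outside $J$. Hence, by (9),
$$\Xi:=\min_{J^0}W^\circ-\min_{[a,b]\setminus J}W^\circ\prec1.$$

Condition on the collapsed sample and on the endpoints lying in $J^0$. The remaining endpoints of $J$ fall independently to the left or to the right of $J^0$, and
$$\Xi=\text{constant}+\sum_{x\in J\setminus J^0}w_x^\circ\,\mathbf 1(x<y),\qquad|w_x^\circ|\ge1.$$
Except with probability $e^{-cd}$, at least $cd$ of them satisfy $\pi(y,x')\ge c$. For those, both sides have probability at least $1/3$, because $\pi$ is Lipschitz.

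The Kolmogorov–Rogozin inequality [20] states that a sum of independent variables, $j$ of which give mass at most $2/3$ to every interval of length $1/2$, gives mass at most $Cj^{-1/2}$ to every such interval. So $|\Xi|\le\Lambda$ has conditional probability at most $C\Lambda d^{-1/2}$. This suffices if $d>\rho^{-2}/16$. Otherwise we multiply by the probability of $E(y,d)$, which must occur and is determined by the collapsed sample. ∎

By dyadic decomposition, (a) gives $\mathbb E^*\{1/r(y)\}\le\Lambda\rho(y)^2$, and the corresponding product bound for two points. Integrating and using Markov's inequality, we obtain
$$\sum_x\frac1{r(x)}\prec n^{1/3},\qquad\sum_{x\in J_t}\Big\{\frac1{r(x)}+\frac1{r(x')}\Big\}\prec1,\qquad\sum_z\sum_x\frac1{(1+n|x-z|)\,r(x')}\prec\varepsilon.\tag{14}$$
Here $z$ runs over the ends of blocks, and $1/r$ vanishes at $0$ and $\infty$. For the last bound, note that
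$$\sum_z\frac1{1+n|x-z|}\prec\int_a^b\frac{n\,dy}{r(y)(1+n|x-y|)}.$$
On $|y-x|\le\delta/2$ the two-point bound applies to $(y,x')$ and gives $O_\prec(n\varepsilon^4)$. The rest contributes at most $C\|1/r\|_1\sum_x1/r(x')\prec\varepsilon$.

The first bound in (14) shows that there are $O_\prec(n^{1/3})$ blocks. In the same way, (b) and (c) give
$$|\mathcal B|\prec n^{-3/8},\qquad\sum_{x\in J_t}\mathbf 1(x'\in\mathcal B)\prec n^{7/24},\tag{15}$$
$$n|\mathcal U_d|\prec n^{1/3}\sqrt d,\qquad n|\mathcal U_{d_0}\cap J_t|\prec\sqrt{d_0}.\tag{16}$$

### 7.4 Local behaviour of the Turnbull estimator

For a Lipschitz function $\psi$, let $\psi_B$ be its value at the left end of $B$. Call a random function $h$ *negligible* if
$$\sup|h|\prec1,\qquad\|h\|_1\prec\varepsilon,\qquad\mathrm{TV}(h)\prec n^{7/24},\qquad\sum_{B\text{ free}}\psi_B\,\mathcal Lh(B)\prec n^{5/8},$$
the last bound holding for each fixed Lipschitz $\psi$.

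The function $e$ is negligible. Indeed, by (13) the last sum is $\sum_B\psi_B\sum_{x\in B}w_x+O_\prec(n^{1/3})$. This is $O_\prec(\sqrt n)$ by (10) and summation by parts.

**Lemma 4.** *Let $h$ be negligible. Then $\int_a^b\omega h\prec n^{-3/8}$ for each Lipschitz $\omega$. If $\chi$ is bounded and $\chi\pi$ is Lipschitz on $[a,b]^2$, then for all intervals $J\subset J_t$,*
$$\sum_{x\in J}\chi(x,x')h(x')\prec n^{5/16},\qquad\sum_{x\in J}\hat w_x^2h(x')\prec n^{5/16}.$$

*Proof.* Let $\mathcal K\psi(x)=\xi(x)^{-1}\int_a^bk(x,y)\psi(y)\,dy$ and $\psi_0=F(1-F)$. As in Lemma 1(a), $\xi(\psi_0-\mathcal K\psi_0)=\int\pi(\cdot,y)\nu(dy)\ge c$. So $\mathcal K$ is a strict contraction for the norm $\sup|\psi/\psi_0|$. The equation $\xi(\psi-\mathcal K\psi)=\omega$ thus has a bounded solution, which is Lipschitz because $k$ and $\omega$ are.

By (12), $\sum_x|h(x)|\prec n^{2/3}$. Blocks have length $O_\prec(\varepsilon)$, and the non-free ones contain $O_\prec(1)$ endpoints. Since $\mathcal L$ is symmetric,
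$$\sum_{B\text{ free}}\psi_B\mathcal Lh(B)=\sum_xh(x)\,\hat w_x^2\{\psi(x)-\psi(x')\}+O_\prec(n^{1/3}).$$
Replacing $\hat w_x$ by $w_x$ costs $O_\prec(\sqrt n)$, by (13) and the Cauchy–Schwarz inequality. By (11), the sum is then $n\int\omega h+O_\prec(\sqrt n)$. This proves the first claim.

For the second, the error in (11) is $O_\prec(n^{5/16})$. The integral in (11) equals $n|J|\{\int\omega h+O_\prec(\varepsilon^2)\}\prec n^{7/24}$, with $\omega=(\chi\pi)(t,\cdot)$. Finally, replacing $w_x^2$ by $\hat w_x^2$ on $J$ costs $O_\prec(n^{1/6})$, by (12), (13) and Cauchy–Schwarz. ∎

Write the ends of $B_t$ as $t+\varepsilon u_n$ and $t+\varepsilon v_n$, and let $\bar e$ be the mean of $e$ over $B_t$.

**Lemma 5.** *Jointly for $t=t_1,\dots,t_M$, the vectors $(u_n,v_n,\bar e/\varepsilon)$ converge in distribution to $(u_m,v_m,\sigma_mN_m)$. In particular $1/r(t)\prec\varepsilon^2$ and $1/\#B_t\prec\varepsilon^2$.*

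*Proof.* By (11), (13) and Lemma 4, for $J\subset J_t$,
$$\sum_{x\in J}(w_x-\hat w_x)=n\xi(t)\int_Je+O_\prec(n^{5/16}).$$
Set $Y_n(s)=\varepsilon\{W(t+\varepsilon s)-W(t)\}/\xi(t)+f(t)s^2/2$ and $\vartheta_n=e(t)/\varepsilon$. Uniformly in $|s|\le\Lambda$,
$$Y_n(s)-\vartheta_ns=\frac{\varepsilon\{\hat W(t+\varepsilon s)-\hat W(t)\}}{\xi(t)}+\varepsilon^{-2}\int_t^{t+\varepsilon s}\{\hat F(y)-\hat F(t)\}\,dy+o_{\mathbb P}(1).$$
Both terms on the right are minimal at $u_n$ and at $v_n$. These two points therefore minimise $Y_n(s)-\vartheta_ns$ up to $o_{\mathbb P}(1)$.

By the Lindeberg functional central limit theorem, $Y_n$ converges to $Y_m$ on compact sets. The limits at different times are independent, since the covariances are $O(\varepsilon)$. Kolmogorov's inequality on dyadic ranges, applied given the positions of the endpoints, gives $|Y_n(s)-f(t)s^2/2|\le O_{\mathbb P}(1)(1+|s|)$ for $|s|\le\Lambda$.

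If $\vartheta_n>0$, comparing $s=u_n\le0$ with $s=1$ shows that $\vartheta_n\le Y_n(1)-\inf Y_n+o_{\mathbb P}(1)$. The other sign is symmetric. So $\vartheta_n$ is tight, and then so are $u_n$ and $v_n$. In any subsequential limit, $u\le0\le v$ are contact points of $Y_m$ with a supporting line of slope $\vartheta$.

Almost surely no line supports $Y_m$ at $0$, by the law of the iterated logarithm. Nor does a line support it at three points. To see this, enclose the points in disjoint closed intervals with rational ends. The first two intervals determine the line. The Gaussian increment across the gap before the third makes contact there a null event. This identifies $(u,v)$ as $(u_m,v_m)$.

Finally, $\vartheta=\sigma_mN_m+f(t)(u_m+v_m)/2$ is the slope of the chord, and $\bar e/\varepsilon=\vartheta_n-f(t)(u_n+v_n)/2+o_{\mathbb P}(1)$. ∎

### 7.5 Proof of Theorem 1

**Step 1: the function $H=\sum_l|D_l|$ satisfies $\sup H\prec1$.** We adapt the min–max argument of isotonic regression. Suppose $D_l(y)>0$. Let $J=[u,v)$, where $u$ is the left end of $B_y$ and $v$ is the next jump of $\hat F^{(-l)}$ after $y$. Then $D_l\ge D_l(y)$ on $J$, and $\sum_J(w_x^l-\hat w_x)\le0$ by (9). As $J$ contains an endpoint, (8) gives
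$$(1+n|J|)\,|D_l(y)|\prec\sum_{x\in J}\{|D_l(x')|+\mathbf 1(x\in l)\}.$$
If $D_l(y)<0$, exchange the roles of the two estimators. In both cases $J$ extends from an end of $B_y$ at least as far as $y$. Summing over $l$,
$$H(y)\prec1+\sum_{z\text{ end of }B_y}\ \sum_x\frac{H(x')}{r(y)+n|x-z|}.\tag{17}$$

Let $\Theta=\sum_B\sup_BH$. Each $D_l$ is monotone on each block, so $\mathrm{TV}(H)\le C\Theta$. Also $\|H\|_1\prec1$. Applying (12) to dyadic intervals around $z$ gives $H(y)\prec1+\Theta/r(y)$. Insert this into (17) and use the last bound of (14). We get $\sup_BH\prec1+c_B\Theta$ with $\sum_Bc_B\prec\varepsilon$. Summing over blocks gives $\Theta\prec n^{1/3}+\varepsilon\Theta$. Hence $\Theta\prec n^{1/3}$ and $\sup H\prec1$.

Monotonicity on blocks and $n\|D_l\|_1\prec1$ also give
$$D_l(y)\prec1/r(y),\qquad\text{and therefore}\qquad\sum_lD_l(y)^2\prec1/r(y).\tag{18}$$

**Step 2: an equation for the total error.** Let $a_l$ be the sign of $D_l(t)-\tilde D_l(t)$ and set
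$$\eta=\sum_{l\in\mathcal G}a_l(D_l-\tilde D_l),\qquad Q(z)=\sum_{l\in\mathcal G}a_l\{W^l(z)-\min W^l\}.$$
Step 1 and Lemma 1(a) give $\sup|\eta|\prec1$.

For $x\notin l$, (8) gives $w_x^l-\hat w_x=\mathcal LD_l(x)+O_\prec\{D_l(x)^2+D_l(x')^2\}$. For a free block $B=[u,v)$, the sum of $w_x^l-\hat w_x$ over the endpoints of $l$ in $B$ is $-s_l(B)=-\mathcal L\tilde D_l(B)$. Summing over $x\in B$ and $l\in\mathcal G$, and using (18),
$$\mathcal L\eta(B)=Q(v)-Q(u)+O_\prec\Big(\sum_{x\in B}\Big\{\frac1{r(x)}+\frac1{r(x')}\Big\}\Big).\tag{19}$$

We use two observations.

- **(O1)** If $z$ is a jump of $\hat F$ and every member has a jump within $\lambda/n$ of $z$, then $Q(z)\prec1+\lambda$. Indeed, (9) bounds $W^l(z)-\min W^l$ by the sum of $|w_x^l-\hat w_x|$ over $n|x-z|\le\lambda$, and $\sum_l|w_x^l-\hat w_x|\prec1$ by Step 1.
- **(O2)** Suppose one member jumps at $z$ and another has no jump within $\lambda/n$ of $z$, where $\lambda\ge8d_0$. Then every point of $[a,b]$ within $\lambda/(8n)$ of $z$ lies in $\mathcal U_d$, for the value $d\in[\lambda/8,\lambda/4)$. This follows from the definition of $\mathcal U_d$.

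Put $m_B=d_0+n|B\cap\bigcup_d\mathcal U_d|$. By (16), $\sum_Bm_B\prec n^{2/3}$.

For a free block $B$, (O2) shows that either $n|B|\le8m_B$, or every member has a jump within $8m_B/n$ of each end of $B$. In the first case $\mathcal L\eta(B)\prec m_B$ directly. In the second case $Q\prec m_B$ at both ends. By (O1) and Lemma 2, $Q\prec n^{2/3}$ at every jump of $\hat F$, and $Q\prec1$ at the first and last ones. Thus in both cases $|B|\,Q(z)\prec\varepsilon m_B$ at the ends $z$ of $B$. Now (14), (19) and summation by parts give
$$\sum_{B\text{ free}}|\mathcal L\eta(B)|\prec n^{2/3},\qquad\sum_{B\text{ free}}\psi_B\,\mathcal L\eta(B)\prec n^{1/3}\tag{20}$$
for each Lipschitz $\psi$.

**Step 3: the non-local part of the error.** On each free block let $\bar\eta$ equal the value of $\eta$ at the midpoint, and let $\bar\eta=0$ elsewhere. By (O2), members can jump inside a free block $B$ only within $8m_B/n$ of its ends. Hence
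$$\sum_x|\eta(x)-\bar\eta(x)|+n\|\eta-\bar\eta\|_1\prec n^{2/3}.$$
The first bound in (20) therefore holds for $\bar\eta$ too. Lemma 1(a) gives $\sum_B\#B\,|\bar\eta_B|\prec n^{2/3}$, and so $\|\eta\|_1\prec\varepsilon$.

We claim that $h=\eta\,\mathbf 1_{\mathcal B^c}$ is negligible. It is supported on central intervals of the blocks with $n|B|>n^{3/8}$. Central intervals in which no member jumps contribute $O_\prec(n^{2/3-3/8})=O_\prec(n^{7/24})$ to $\mathrm{TV}(h)$. By (O2), each of the other blocks contains an interval of length $d_0/n$ in $\mathcal U_{d_0}$. By (16) there are $O_\prec(n^{5/24})$ of them, and each contributes $O_\prec(1)$ by Step 1. Finally, $\#\mathcal B\prec n^{5/8}$ by (15), so the last condition of negligibility follows from (20).

Lemma 4 and (15) now give
$$\sum_{x\in B_t}\hat w_x^2\,\eta(x')\prec n^{5/16}.\tag{21}$$

**Step 4: conclusion.** By (16), $\mathcal U_{d_0}\cap J_t$ contains no interval of length $d_0/n$. By (O2), every member then jumps within $8d_0/n$ of each end of $B_t$, and nowhere else in $B_t$. From (O1), (14) and (19) we get $\mathcal L\eta(B_t)\prec d_0$. By Lemma 5, $\eta=\eta(t)$ at all but $O_\prec(d_0)$ endpoints of $B_t$. With (21), this gives $\eta(t)\,\#B_t\prec n^{5/16}$. Hence
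$$\sum_{l\in\mathcal G}|D_l(t)-\tilde D_l(t)|=\eta(t)\prec n^{-17/48}=o(\varepsilon/\Lambda).$$
By (18) and Lemma 1(a), $|D_l(t)|+|\tilde D_l(t)|\prec\varepsilon^2$. The subjects outside $\mathcal G$ thus contribute $O_\prec(n^{-5/12})$. The theorem follows, since $\hat S_{(l)}-\tilde S_{(l)}=n(\tilde D_l-D_l)+D_l$. ∎

### 7.6 Proof of Theorem 2

By Theorem 1 it suffices to treat (4). Fix $t=t_m$ and write $B=B_t$. Let $A(Z)$ be any bounded function and $A_l=A(Z_l)$.

**Step 1: decomposition.** By (iii), there is a function $\Phi$ on $[0,1]$ with Lipschitz derivative such that $\Phi\{F(y)\}=\mathbb E\{AF(y\mid Z)\}$ for $y\in[a,b]\cup\{0,\infty\}$. Set $\phi=\Phi'\circ F$, so that $\phi(t)f(t)=\mathbb E\{Af(t\mid Z)\}$. By (i),
$$\bar A_l:=\mathbb E(A_l\mid X_l)=\frac{\Phi\{F(R_l)\}-\Phi\{F(L_l)\}}{F(R_l)-F(L_l)}.$$
Define $\hat A_l$ by the same formula with $\hat F$. Applying $\mathcal I$ to both sides verifies the exact identity
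$$\sum_l\hat A_l\tilde D_l=\Phi(\hat F)-(\mathbb EA)\hat F.$$
Hence, with $h=\sum_l(\bar A_l-\hat A_l)\tilde D_l$,
$$\frac1n\sum_lA_l\{S(t\mid Z_l)-\tilde S_{(l)}(t)\}=\phi(t)e(t)+h(t)+\sum_l(A_l-\bar A_l)\tilde D_l(t)+o_{\mathbb P}(\varepsilon).\tag{22}$$

**Step 2: the term $h(t)$.** For a free block $B'$ we have $\mathcal Lh(B')=\sum_{x\in B'}\hat w_x(\bar A_x-\hat A_x)$. Expanding $\Phi$ gives
$$\hat w_x(\bar A_x-\hat A_x)=w_x^2\big[\{\bar A_x-\phi(x)\}e(x)-\{\bar A_x-\phi(x')\}e(x')\big]+O_\prec\{\rho(x)^2+\rho(x')^2\}.\tag{23}$$

We check that $h$ is negligible. Lemma 1(a) gives $\sup|h|\prec1$ and $\|h\|_1\prec\varepsilon$. For $l\in\mathcal G$ we have $\bar A_l-\hat A_l\prec n^{-1/8}$, so these subjects contribute $O_\prec(n^{-1/8})$ to $h$ on each block. The other subjects contribute $O_\prec(n^{1/4})$ to $\sum_x|h(x)|$. Thus $\mathrm{TV}(h)\prec n^{1/4}$. By (11) and (23),
$$\sum_{B'\text{ free}}\psi_{B'}\mathcal Lh(B')=n\int\omega e+O_\prec(n^{1/3})$$
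for a Lipschitz $\omega$. This is $O_\prec(n^{5/8})$ by Lemma 4.

Now sum (23) over $B$. Lemma 4 removes the terms in $e(x')$ and $h(x')$. With $\kappa=\mathbb E_mA$, (11) gives
$$\mathcal I_{BB}\,h(t)=n\xi(t)|B|\{\kappa-\phi(t)\}\bar e+O_\prec(n^{5/16}),\qquad\mathcal I_{BB}=n\xi(t)|B|\{1+o_{\mathbb P}(1)\}.$$
Consequently
$$\phi(t)e(t)+h(t)=\kappa\bar e+\varepsilon\,\frac{u_n+v_n}2\,\mathbb E\{Af(t\mid Z)\}+o_{\mathbb P}(\varepsilon).\tag{24}$$

**Step 3: the Gaussian term.** Let $h_1$ be the column of $\mathcal I^{-1}$ indexed by $B$. Since $\sum_ls_ls_l^\top=\mathcal I$,
$$\sum_l\Big\{\tilde D_l(t)-\frac{s_l(B)}{\mathcal I_{BB}}\Big\}^2=(\mathcal I^{-1})_{BB}-\frac1{\mathcal I_{BB}}=\frac1{\mathcal I_{BB}}\sum_{x\in B}\hat w_x^2h_1(x').$$
By Lemma 1(a), $0\le h_1\le1/(4\#B)$ and $n\|h_1\|_1\prec1$. Hence $\mathrm{TV}(h_1)\prec\varepsilon$, and the last sum is $O_\prec(\varepsilon)$ by (12). Using (13), we obtain
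$$\sum_l\{\tilde D_l(t)-\zeta_l(t)\}^2=o_{\mathbb P}(\varepsilon^2),\qquad\zeta_l(t)=\frac{\sum_{x\in l,\,x\in B}w_x}{n\xi(t)|B|}.\tag{25}$$

Given $X_1,\dots,X_n$, the $A_l-\bar A_l$ are independent, bounded and centred. So $\tilde D_l(t)$ may be replaced by $\zeta_l(t)$ in (22). Moreover $\max_l|\zeta_l(t)|\prec\varepsilon^2$, and (10) gives, for $A=A_m$,
$$\varepsilon^{-2}\sum_l\zeta_l(t)^2\,\mathrm{Var}(A_l\mid X_l)=\frac{\Omega_m}{\xi(t)(v_n-u_n)}+o_{\mathbb P}(1).$$
Only $O_\prec(n^{1/3})$ subjects have endpoints in two of the blocks $B_{t_m}$, so the cross-covariances vanish in the limit. The conditional Lindeberg theorem, (22), (24) and Lemma 5 show that $-U(\gamma_0)/\varepsilon$ converges to the sum in (5), jointly with the ends of the blocks.

**Step 4: the estimator and its variance.** Since $\hat p_l\ge c$ on $\mathcal G$, Lemma 1(a) gives $n^{-1}\sum_l|\tilde S_{(l)}(t)|\le C$ with probability tending to one. The second derivatives of $U$ are thus bounded near $\gamma_0$. Steps 1–3, applied to the derivatives of $A$, give $\dot U(\gamma_0)=-\Gamma+o_{\mathbb P}(1)$.

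With probability tending to one, $\gamma\mapsto\gamma+\Gamma^{-1}U(\gamma)$ is therefore a contraction of a small fixed ball around $\gamma_0$. Its fixed point satisfies $\hat\gamma-\gamma_0=\Gamma^{-1}U(\gamma_0)+o_{\mathbb P}(\varepsilon)$. This proves (5).

By (25), the middle matrix in (3) equals $\sum_l\{\sum_m\zeta_l(t_m)A_m(Z_l)\}^{\otimes2}+o_{\mathbb P}(\varepsilon^2)$. The same holds for the jackknife, because Theorem 1 gives $n^{-2}\sum_l\{\hat S_{(l)}(t)-\tilde S_{(l)}(t)\}^2=o_{\mathbb P}(\varepsilon^2)$. The conditional law of large numbers and (10) yield (6). ∎

### 7.7 Proof of Theorem 3

Let $P$ be $\mathsf C$ times the rows of $\Gamma^{-1}$ corresponding to $\beta$. Differentiating (7) gives $f(t_m\mid z)=-\alpha'(t_m)\,\partial\mu_m(z;\gamma_0)/\partial\alpha_m$. Hence $\mathbb E\{A_mf(t_m\mid Z)\}$ is a multiple of the column of $\Gamma$ corresponding to $\alpha_m$, and
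$$P\,\mathbb E\{A_mf(t_m\mid Z)\}=0.\tag{26}$$
By Theorem 2, $-n^{1/3}\mathsf C(\hat\beta-\beta_0)$ and $n^{2/3}\mathsf C\hat\Sigma_\beta\mathsf C^\top$ converge jointly to
$$\mathcal Z=\sum_m\sigma_mP(\kappa_mN_m+G_m),\qquad\Psi=\sum_m\sigma_m^2\,P\,\mathbb E_m(A_m^{\otimes2})P^\top.$$
The law of total variance gives
$$\sum_m\sigma_m^2\,P(\kappa_m^{\otimes2}+\Omega_m)P^\top\le\Psi.\tag{27}$$

**Part 3.** Suppose $\lambda^\top P\Omega_mP^\top\lambda=0$ for all $m$. Under $\mathbb E_m$, the law of $Z$ given $V'$ is equivalent to $\mathbb P_Z$, by (iii). So each $\lambda^\top PA_m(Z)$ is constant, and the constant is zero by (26). Then $\lambda^\top P\Gamma=0$, which forces $\lambda=0$.

The Gaussian part of $\mathcal Z$ thus has a positive definite conditional covariance. This proves part 3. It also shows that $\Psi$ is invertible, so that $\mathcal W_n$ converges to $\mathcal W=\mathcal Z^\top\Psi^{-1}\mathcal Z$.

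**Part 2.** If $\beta_0=0$, then $\kappa_m=\mathbb EA_m$ and $\Omega_m=\mathrm{Var}(A_m)$. By (26), $P\kappa_m=0$. Given the $\sigma_m$, we have $\mathcal Z\sim\mathcal N(0,\Psi)$. Hence $\mathcal W\sim\chi^2_{r_0}$.

**Part 1.** We use a comparison of peakedness in the spirit of [21], together with Prékopa's theorem that marginals of log-concave functions are log-concave [22].

Restrict $Y_m$ to the grid $h\mathbb Z$, with $h>0$. Let $[u_m^h,v_m^h)$ be the linear piece containing $0$ of the greatest convex minorant of this restriction. Define $\sigma_m^h$, $N_m^h$ and $\mathcal W^h$ accordingly. The argument of Lemma 5, applied pathwise, shows that they converge almost surely to $\sigma_m$, $N_m$ and $\mathcal W$ as $h\to0$.

Fix $m$. The increment of $Y_m$ over $[jh,(j+1)h]$ is $\omega_j+f(t_m)h^2(j+1/2)$, where the $\omega_j$ are i.i.d. centred Gaussian variables. Consider a candidate piece $[ih,(i+k)h)$ containing $0$, and let $\bar\omega$ be the mean of $\omega_i,\dots,\omega_{i+k-1}$. Up to a null event, this piece is selected exactly when all other grid points lie above its extended chord.

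For the interior points, this condition depends only on the differences $\omega_j-\bar\omega$, which are independent of $\bar\omega$. With $c_s=f(t_m)h^2(k+2s-1)/2$, the conditions on the right and on the left are
$$\sum_{s=1}^j(\omega_{i+k+s-1}+c_s)>j\bar\omega\quad\text{and}\quad\sum_{s=1}^j(-\omega_{i-s}+c_s)>-j\bar\omega,\qquad\text{for all }j\ge1.$$
Given $\bar\omega$, the three conditions are independent. The last two have probabilities $\Pi(\bar\omega)$ and $\Pi(-\bar\omega)$, for the same function $\Pi$. The constraints are linear, so $\Pi$ is log-concave by Prékopa's theorem and a monotone limit.

Given the selected piece, $N_m^h$ is the standardised $\bar\omega$. Its density is therefore proportional to $e^{-y^2/2}$ times an even log-concave function. That second factor is nonincreasing in $|y|$. By Chebyshev's association inequality, every bounded even function that is nonincreasing in $|y|$ has at least as large an expectation under this law as under $\mathcal N(0,1)$.

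Now condition on all $M$ selected pieces. The variables $N_m^h$ and $G_m$ are independent, symmetric and log-concave, and $\{\mathcal W^h\le c\}$ is a symmetric convex set in these variables. By Prékopa's theorem, its probability given $N_m^h=y$ is even and nonincreasing in $|y|$. Replacing the $N_m^h$ one at a time by independent standard normal variables can therefore only decrease this probability.

After the replacements, $\mathcal Z$ is centred Gaussian with covariance at most $\Psi$, by (27). Hence $\mathbb P(\mathcal W^h\le c)\ge\mathbb P(\chi^2_{r_0}\le c)$. Letting $h\to0$ gives the same inequality for $\mathcal W$. Finally,
$$\liminf_n\mathbb P(\mathcal W_n\le c)\ \ge\ \mathbb P(\mathcal W<c)\ \ge\ \sup_{c'<c}\mathbb P(\chi^2_{r_0}\le c')=\mathbb P(\chi^2_{r_0}\le c).\qquad∎$$
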